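# The Price of a Stable Prior Beyond Independent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider randomized learners whose PAC-Bayes prior is computed from the training sample by a distributionally stable ($\epsilon$-differentially private) rule. For $n$ independent examples, such a prior adds a term of order $n\epsilon^2$ to the KL divergence. For arbitrary data, a naive argument gives $n\epsilon$. We determine where the price lies between these values for Markov and for mixing data.

First, we construct a reversible Markov chain, with spectral gap arbitrarily close to one, on which data-free priors obey their i.i.d. bounds up to an arbitrarily small error. On this chain the term $n\epsilon$ is nevertheless necessary, with leading constant one. Second, we find the optimal PAC-Bayes bound for reversible chains, up to universal constants. In particular, the worst-case generalization gap of a stable learner has order $\min\{1,\sqrt{\epsilon\, t_{\rm rel}},\ \epsilon\sqrt{t_{\rm rel}t_{\rm mix}}\}$. Third, we show that for every $\beta$-mixing rate, summable or not, the worst-case price has order $n\epsilon^2(1+\sum_{k\le1/\epsilon}\beta(k))$.

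## 1 Introduction

A learner receives a sample $S=(Z_1,\dots,Z_n)$ with law $P$ on $\mathcal S=\mathcal Z^n$ and returns a distribution $Q_S$ over a hypothesis space $\mathcal H$. The examples have a common marginal $P_1$ but need not be independent. For a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$, the population loss, the empirical loss and the generalization gap are

$$L(h)=\int\ell(h,z)P_1(dz),\qquad \hat L_s(h)=\frac1n\sum_{i=1}^n\ell(h,z_i),\qquad \Delta_s=L-\hat L_s .$$

We write $\nu[g]$ for the integral of $g$ under $\nu$, and $\mathrm{kl}$ for the binary KL divergence. All spaces are standard Borel and all functions are measurable. "Lipschitz" refers to the Hamming distance $d$. The letters $c,C$ and the relation $\asymp$ involve only universal positive constants.

**Data-dependent priors.** Rivasplata, Kuzborskij, Szepesvári and Shawe-Taylor (2020, Theorem 1) allow both the posterior $Q$ and the prior $Q^0$ to be stochastic kernels from $\mathcal S$ to $\mathcal H$. For any $P$ and any function $f_s(h)=f(s,h)$, they show that with probability at least $1-\delta$,

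$$Q_S[f_S]\le \mathrm{KL}(Q_S\|Q^0_S)+\log\frac{\xi(Q^0)}{\delta},\qquad \xi(Q^0)=\mathbb E\,Q^0_S[e^{f_S}].\tag{1}$$

The same change of measure, followed by Jensen's inequality, gives

$$\mathbb E\big[Q_S[f_S]-\mathrm{KL}(Q_S\|Q^0_S)\big]\le\log\xi(Q^0).\tag{2}$$

As they stress, a data-free prior and independent data are needed only to control $\xi$. They obtain several bounds with data-dependent priors and propose dependent data as a direction for further work.

Call $f$ *admissible* if it is bounded and $\mathbb E e^{f(S,h)}\le1$ for every $h$. Equivalently, $\xi\le1$ for every data-free prior. The usual PAC-Bayes bounds for bounded losses come from such functions.

**Stable priors.** A kernel $Q^0$ is *d-stable*, or $\mathrm{DP}(\epsilon)$, if $Q^0_s\le e^\epsilon Q^0_{s'}$ whenever $d(s,s')=1$. Rivasplata et al. (2020, Appendix C) discuss two ways to use such a prior with an admissible $f$.

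The *naive* way compares $Q^0_s$ with $Q^0_{s_0}$ for a fixed sample $s_0$. It gives, for every $P$,

$$\log\xi(Q^0)\le n\epsilon.\tag{3}$$

The refined way, following Dziugaite and Roy (2018), has leading term $n\epsilon^2/2$. It rests on a max-information bound for product distributions (Dwork et al., 2015). The difference is large: at $\epsilon=n^{-1/2}$ the refined term is a constant, while the naive term is $\sqrt n$.

Independence alone is also easy to give up. With a data-free prior, a Markov chain behaves like an independent sample whose size is $n$ times the spectral gap (León and Perron, 2004; Karagulyan and Alquier, 2026). One might expect that the two assumptions can be dropped together by rescaling $n\epsilon^2$ in the same way. We show that this is false, and we find the correct bounds.

## 2 Our Contributions

We measure the cost of stability in two ways. The *price* of a stable prior is

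$$\Pi(P,\epsilon)=\sup\ \mathbb E\big[Q_S[f_S]-2\,\mathrm{KL}(Q_S\|Q^0_S)\big].$$

The supremum runs over hypothesis spaces, admissible $f$, $\mathrm{DP}(\epsilon)$ priors and arbitrary posteriors. The factor 2 affects only constants in our risk bounds, and it makes our lower bounds stronger.

By (2) and (3), $\Pi\le n\epsilon$. Conversely, suppose a conversion rule guarantees $Q_S[f_S]\le2\,\mathrm{KL}+r+C\log(1/\delta)$ at every confidence level $\delta$. Integrating the tail shows that $r\ge\Pi-C$.

The *worst-case gap* at KL budget $K\ge0$ is

$$\mathrm{Gap}(P,\epsilon,K)=\sup\ \mathbb E\,Q_S[\Delta_S].$$

Here the supremum runs over $[0,1]$-valued losses, $\mathrm{DP}(\epsilon)$ priors, and posteriors with $\mathrm{KL}(Q_s\|Q^0_s)\le K$ for all $s$. The case $K=0$ concerns learners that are themselves stable.

All our lower bounds use one learning problem: binary classification with zero-one loss and uniformly random labels, so that $L\equiv1/2$ (Appendix A). Only the size of the domain and the dependence between examples change.

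For a finite reversible Markov chain, let $\lambda$ be the largest modulus of a nontrivial eigenvalue. The relaxation time is $t_{\rm rel}=1/(1-\lambda)$. The mixing time $t_{\rm mix}$ is the time needed to come within total variation $1/4$ of stationarity from every state. Samples always start in stationarity.

### 2.1 A Markov chain on which the naive bound is optimal

**Theorem 1.** Let $n\ge2$, $\epsilon>0$, $\eta\in(0,1)$ and $q\in(0,1/2)$. Put $\kappa=\mathrm{kl}(q\|1/2)$ and $\theta=\log\frac{1-q}q$. For the random-label problem there are a reversible chain with $\lambda\le\eta/n$, a $\mathrm{DP}(\epsilon)$ prior $Q^0$ and a posterior $Q$ with the following properties.

(i) For every $h$, the law of $(\ell(h,Z_i))_{i\le n}$ is at most $e^\eta$ times its law under independent sampling.

(ii) $Q_S[L]=1/2$, and with probability at least $1-\eta$,

$$\big|Q_S[\hat L_S]-q\big|\le\frac1{\sqrt n},\qquad \mathrm{KL}(Q_S\|Q^0_S)\le n(\kappa-\epsilon)_++3\theta\sqrt n+\log(6n^2).$$

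(iii) If $\epsilon\le1/2$ and $\eta\le1/n$, then $\Pi(P,\epsilon)\ge n\epsilon-C(\sqrt{n\epsilon}+\log n)$.

By (i), for any $f=F(L,\hat L_s)$, the exponential moment under a data-free prior is at most $e^\eta$ times its i.i.d. value. Combining this with (3) and the PAC-Bayes-kl bound of Seeger (2002) gives, with probability at least $1-\delta$,

$$n\,\mathrm{kl}\big(Q_S[\hat L_S]\,\|\,Q_S[L]\big)\le\mathrm{KL}(Q_S\|Q^0_S)+n\epsilon+\log\frac{e^\eta(n+1)}\delta .$$

By (ii), for each fixed $q$ with $\kappa\ge\epsilon$, this inequality is attained up to $O(\sqrt n)$. The naive bound is therefore optimal along its whole trade-off between empirical loss and KL divergence. For example, at $\epsilon=\log2$, a posterior at divergence $O(\sqrt n\log n)$ from the prior has training error at most $2/\sqrt n$ and test error $1/2$.

The $\rho$- and $\alpha$-mixing coefficients of the chain are at most $\lambda^k$. So no positive upper bounds on these coefficients, however small, allow the leading term $n\epsilon$ to be reduced. In particular, Eq. (7) of Rivasplata et al. (2020) does not extend to such data.

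The chain is a random walk on an expander of large girth. A fixed function of the state sees almost independent examples. However, two points of the trajectory determine all the points between them, and a stable rule can exploit this redundancy.

### 2.2 The optimal bound for Markov chains with d-stable priors

What limits the redundancy is the mixing time. Let $\mathcal C(\tau,T)$ be the set of sample laws of finite reversible chains with $t_{\rm rel}\le\tau$ and $t_{\rm mix}\le T$.

**Theorem 2.** Let $0<\epsilon\le1/2$.

(i) For every $P\in\mathcal C(\tau,T)$, every $\mathrm{DP}(\epsilon)$ prior and every posterior, with probability at least $1-\delta$,

$$\big|Q_S[\Delta_S]\big|\le2\sqrt{\tau\left(\frac{\mathrm{KL}(Q_S\|Q^0_S)+\log(2/\delta)}n+\min\{\epsilon,\,32\epsilon^2T\}\right)} .$$

(ii) If $\tau\ge2$ and $n\ge T\ge4000\tau$, then for every $K\ge0$,

$$\sup_{P\in\mathcal C(\tau,T)}\mathrm{Gap}(P,\epsilon,K)\asymp\min\left\{1,\ \sqrt{\tau\Big(\frac Kn+\min\{\epsilon,\epsilon^2T\}\Big)}\right\},$$

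$$\sup_{P\in\mathcal C(\tau,T)}\Pi(P,\epsilon)\asymp n\min\{\epsilon,\epsilon^2T\}.$$

The price depends only on the mixing time, while the relaxation time converts that price into a gap. For $\epsilon\le1/T$, the worst stable learner has a gap of order $\epsilon\sqrt{\tau T}$.

The construction explains this geometric mean. A stretch of $T$ observations contains about $k=T/\tau$ distinct examples. Because the stretch is redundant, a stable rule can bias one bit about it by $\epsilon T$. We take that bit to be whether $h$ fits a majority of the $k$ labels. Each label is then fitted with advantage $\epsilon T/\sqrt k=\epsilon\sqrt{\tau T}$.

Theorem 2 also separates the two kinds of priors that Rivasplata et al. study for bounded losses. The Gibbs prior $Q^0_s\propto e^{-\gamma\hat L_s}\mu$ is $\mathrm{DP}(\epsilon)$ with $\epsilon=2\gamma/n$. For independent data, they observe that its stability already gives the same order in $\gamma/n$ as a direct analysis. For Markov data, the localization argument of Catoni (2007), recalled in Appendix C.3, gives

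$$\mathbb E\,Q_S[\Delta_S]\le\sqrt{\tau K/n}+\tau\epsilon/2\tag{4}$$

for Gibbs priors, with no dependence on $T$. A general stable prior can be worse by the unbounded factor $\sqrt{T/\tau}$.

### 2.3 The price under $\beta$-mixing

Let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$. For $k\ge1$, define

$$\beta_{i,k}=\big\|\mathrm{Law}(Z_{i+k:n}\mid\mathcal F_i)-\mathrm{Law}(Z_{i+k:n})\big\|_{\rm TV},$$

with $\beta_{i,k}=0$ if $i+k>n$. Put $\beta(k)=\max_i\mathbb E\beta_{i,k}$ and $\phi(k)=\max_i\|\beta_{i,k}\|_\infty$.

**Theorem 3.** Let $1\ge b(1)\ge b(2)\ge\dots\ge0$, let $0<\epsilon\le1/2$, and let $n\ge2/\epsilon$. Put $B=1+\sum_{1\le k\le1/\epsilon}b(k)$. Taking suprema over stationary processes with $\beta(k)\le b(k)$ for all $k$,

$$\sup_P\Pi(P,\epsilon)\asymp n\epsilon^2B,\qquad \sup_P\mathrm{Gap}(P,\epsilon,0)\asymp\epsilon B .$$

A mixing rate therefore preserves the i.i.d. order $n\epsilon^2$ exactly when it is summable. The rate $1/k$ gives order $n\epsilon^2\log(1/\epsilon)$, and the rate $k^{-a}$ with fixed $0<a<1$ gives order $n\epsilon^{1+a}$. In contrast to Section 2.1, every rate tending to zero improves on $n\epsilon$ as $\epsilon\to0$.

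## 3 Our PAC-Bayes theorem for dependent data

The upper bounds in Theorems 2 and 3 follow from one conversion theorem, which holds for every sample law.

**Theorem 4.** For every $P$ and $0<\epsilon\le1/2$ there is a bounded function $V\ge0$ of the sample with

$$\mathbb EV\le32n\epsilon^2\Big(1+\sum_{k\le1/\epsilon}\beta(k)\Big),\qquad V\le32n\epsilon^2\Big(1+\sum_{k\le1/\epsilon}\phi(k)\Big)\ \text{ a.s.},$$

such that for every admissible $f$ and every $\mathrm{DP}(\epsilon)$ prior,

$$\mathbb E\,Q^0_S\big[e^{(f_S-V(S))/2}\big]\le1.\tag{5}$$

Consequently $\Pi(P,\epsilon)\le\mathbb EV$. Moreover, for any posterior, with probability at least $1-\delta$,

$$Q_S[f_S]\le2\,\mathrm{KL}(Q_S\|Q^0_S)+V(S)+2\log(1/\delta).$$

The proof uses an exponential inequality whose random compensator is the same for all Lipschitz functions. We centre at a law with independent blocks, so dependence beyond distance $1/t$ never enters.

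**Lemma 5.** Let $0<t\le1$ and $m=\lfloor1/t\rfloor$. Split $\{1,\dots,n\}$ into consecutive blocks of length $m$, the last possibly shorter. Let $\tilde P$ make the blocks independent while keeping the law of each. There is a bounded $V_t\ge0$ such that every 1-Lipschitz $g$ satisfies

$$\mathbb E\exp\big(t(g(S)-\tilde P[g])-V_t(S)\big)\le1 .$$

Furthermore, $\mathbb EV_t\le nt^2(1+8\sum_{k\le m}\beta(k))$ and $V_t\le nt^2(1+8\sum_{k\le m}\phi(k))$ a.s.

*Proof.* Set $g_i=\int g(Z_{1:i},\tilde z_{i+1:n})\,\tilde P(d\tilde z)$. Then $g_0=\tilde P[g]$, $g_n=g(S)$ and $|g_i-g_{i-1}|\le1$.

Put $w_i=2\sum_{k\le m}\beta_{i,k}$. We claim that for a block $(u,v]$ and $u\le i\le v$,

$$\big|\mathbb E[g_v-g_i\mid\mathcal F_i]\big|\le w_i.\tag{6}$$

Given $\mathcal F_i$, the variable $g_v$ is a 1-Lipschitz function $G$ of $Z_{i+1:v}$. Since the blocks are independent under $\tilde P$, the variable $g_i$ is the integral of $G$ under the unconditional law of $Z_{i+1:v}$.

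Replace the arguments of $G$, from left to right, by a fixed point of $\mathcal Z$. This writes $G$ as a constant plus a telescoping sum. The $k$th term lies in $[-1,1]$ and depends only on $Z_{i+k:v}$. Its integrals under the conditional and unconditional laws differ by at most $2\beta_{i,k}$. Summing over $k$ proves (6).

Let $X=g_v-g_u$. The identity

$$X^2=\sum_{i=u+1}^v\Big((g_i-g_{i-1})^2+2(g_i-g_{i-1})(g_v-g_i)\Big)$$

and (6) give $\mathbb E[X^2\mid\mathcal F_u]\le\sum_{i=u+1}^v\mathbb E[1+2w_i\mid\mathcal F_u]$. Since $|tX|\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$,

$$\log\mathbb E[e^{tX}\mid\mathcal F_u]\le tw_u+t^2\sum_{i=u+1}^v\mathbb E[1+2w_i\mid\mathcal F_u].$$

The right side is $\mathcal F_u$-measurable and does not depend on $g$. Let $V_t$ be its sum over the blocks. Successive conditioning gives the exponential inequality. The bounds on $V_t$ follow because $w_0=0$ and at most $n/m\le2nt$ blocks have $u>0$. ∎

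*Proof of Theorem 4.* Apply Lemma 5 with $t=2\epsilon$. Put $V=V_t$ and $Q^*=\int Q^0_s\,\tilde P(ds)$. The densities $\rho_s=dQ^0_s/dQ^*$ lie in $[e^{-n\epsilon},e^{n\epsilon}]$.

If $Q^*(A)>0$, then $g(s)=\epsilon^{-1}\log Q^0_s(A)$ is 1-Lipschitz. Lemma 5 and Jensen's inequality give

$$\mathbb E\big[e^{-V}Q^0_S(A)^2\big]\le e^{2\epsilon\tilde P[g]}\le Q^*(A)^2 .$$

Divide by $Q^*(A)$ and sum over the cells of a finite partition of $\mathcal H$. Along increasing partitions that generate the $\sigma$-algebra, martingale convergence yields $\mathbb E\big[e^{-V}Q^*[\rho_S^2]\big]\le1$. By the Cauchy–Schwarz inequality and admissibility,

$$\mathbb E\,Q^*\big[\rho_Se^{-V/2}e^{f_S/2}\big]\le\Big(\mathbb E\big[e^{-V}Q^*[\rho_S^2]\big]\cdot\mathbb E\,Q^*[e^{f_S}]\Big)^{1/2}\le1 .$$

This is (5). Applying (2) and (1) to $(f-V)/2$ gives the remaining claims. ∎

## 4 Additional discussion and related literature

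The closest results are those of Dziugaite and Roy (2018) and Rivasplata et al. (2020). Both build on Dwork et al. (2015), who bound max-information by $n\epsilon$ for arbitrary data and by order $n\epsilon^2$, at fixed confidence, for independent data. Lampert et al. (2026) develop this line further for priors trained by private gradient descent on i.i.d. samples. The passage from concentration of a log-density to an information bound, which we use in Theorem 4, comes from Dwork et al. Maurer (2024) gives an exponential-moment version for independent data.

In the formulation of Dziugaite and Roy, the prior is a random measure $Y$ released by a private mechanism. Theorem 4 covers this case too. Apply (5) to the admissible function $\log Y[e^{f_s}]$, with $Y$ in the role of the hypothesis. Our lower bounds with $K=0$ also transfer, by releasing the point mass at a draw from $Q^0_S$.

For dependent data, Kontorovich, Sadigurschi and Stemmer (2022) prove that privacy implies generalization up to an additive "Gibbs-dependence" term. They show that this term is tight under their assumption, and it does not vanish with $\epsilon$. Zhao (2019) treats correlated samples under the stronger requirement of Bayesian differential privacy. Mohri and Rostamizadeh (2010) give upper bounds for uniformly stable algorithms on mixing sequences. Karagulyan and Alquier (2026) give PAC-Bayes bounds for Markov chains in terms of a spectral quantity, with data-free priors. Theorem 1 shows that a spectral bound of this kind must pay $n\epsilon$ to admit stable priors. We know of no earlier result that determines the price in terms of relaxation and mixing times, or in terms of a $\beta$-mixing rate.

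For Markov chains, Lemma 5 could be replaced by the bounded-differences inequality of Paulin (2015), so the main content of Theorem 2 is its lower bound. The inequalities of Rio (2000) and Kontorovich and Ramanan (2008) use uniform mixing coefficients. Lemma 5 needs only averaged ones, and combines the classical independent-block comparison (see Yu, 1994) with a variance bound inside each block.

It is known that private mechanisms can leak heavily on samples drawn from an error-correcting code (De, 2012; Rogers et al., 2016). Our constructions find such redundancy in a stationary reversible chain. They also borrow the exponential mechanism (McSherry and Talwar, 2007), scores built from a distance to a set of samples (as in Dwork and Lei, 2009), and alignment by the least element of a random order (Broder, 1997).

The results have limitations. The bounds require knowledge of the mixing parameters, and under $\beta$-mixing alone we control $V$ only in mean. The extremal chains depend on $n$ and have large state spaces. Some growth is unavoidable, since $t_{\rm mix}\le\lceil t_{\rm rel}\log(4|\mathcal Z|)\rceil$ for a uniform stationary law (Levin and Peres, 2017). In Proposition 7 below, examples of $O(\epsilon^{-1}\log(n/\epsilon))$ bits suffice.

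## Broader Impact

This work is theoretical. It cautions against certifying a model trained on sequential data from a privacy parameter and a spectral gap as if the data were independent.

## References

- A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.
- O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- A. De. Lower bounds in differential privacy. *TCC*, 2012.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
- C. Dwork, J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
- G. K. Dziugaite, D. M. Roy. Data-dependent PAC-Bayes priors via differential privacy. *NeurIPS*, 2018.
- J. Fan, B. Jiang, Q. Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. *JMLR* 22, 2021.
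- V. Karagulyan, P. Alquier. Empirical PAC-Bayes bounds for Markov chains. *AISTATS*, 2026.
- A. Kontorovich, M. Sadigurschi, U. Stemmer. Adaptive data analysis with correlated observations. *ICML*, 2022.
- L. Kontorovich, K. Ramanan. Concentration inequalities for dependent random variables via the martingale method. *Ann. Probab.* 36, 2008.
- C. H. Lampert, M. Cairney-Leeming, H. Zakerinia. From privacy to generalization: linear max-information bounds for differentially private learning algorithms. arXiv:2605.26222, 2026.
- C. León, F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. *Ann. Appl. Probab.* 14, 2004.
- D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
- A. Maurer. Generalization of Hamiltonian algorithms. arXiv:2405.14469, 2024.
- F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- M. Mohri, A. Rostamizadeh. Stability bounds for stationary φ-mixing and β-mixing processes. *JMLR* 11, 2010.
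- M. Morgenstern. Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$. *J. Combin. Theory B* 62, 1994.
- D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.* 20, 2015.
- E. Rio. Inégalités de Hoeffding pour les fonctions lipschitziennes de suites dépendantes. *C. R. Acad. Sci. Paris* 330, 2000.
- O. Rivasplata, I. Kuzborskij, C. Szepesvári, J. Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. *NeurIPS*, 2020.
- R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*, 2016.
- M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *JMLR* 3, 2002.
- B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22, 1994.
- J. Zhao. Adaptive statistical learning with Bayesian differential privacy. arXiv:1911.00765, 2019.

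## A Notation and tools for the lower bounds

**The random-label problem.** Let $\mathcal Z=\{1,\dots,N\}\times\{\pm1\}$ with $P_1$ uniform. Let $\mathcal H=\{\pm1\}^N$ with uniform measure $\mu$. For $z=(x,y)$ we call $x$ the *input*, and set $\chi(h,z)=y\,h(x)$ and $\ell=(1-\chi)/2$. Then

$$L\equiv\frac12,\qquad \Delta_s(h)=\frac1{2n}\sum_i\chi(h,z_i).$$

Under $\mu$, the values of $\chi$ at examples with distinct inputs are independent fair signs.

**Stable kernels.** If $\sigma(h,\cdot)$ is 1-Lipschitz for each $h$, the kernel proportional to $e^{\epsilon\sigma(h,s)/2}\mu(dh)$ is $\mathrm{DP}(\epsilon)$. Indeed, changing one example changes the numerator and the normalizer by a factor of at most $e^{\epsilon/2}$ each. A mixture of $\mathrm{DP}(\epsilon)$ kernels with fixed weights is again $\mathrm{DP}(\epsilon)$.

**Lemma 6** (Morgenstern, 1994, Theorem 5.13). For every power of two $p$ and every even $j\ge2$, there is a connected non-bipartite graph of degree $D=p+1$ on $p^{3j}-p^j$ vertices with the following properties. Its nontrivial adjacency eigenvalues have modulus at most $2\sqrt p$, and its girth is at least $\frac23\log_p(p^{3j}-p^j)$.

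The girth is an integer, so it is at least $2j$. The simple random walk on the graph has $\lambda\le2/\sqrt p$. The number of vertices is even, and we identify the vertex set with $\mathcal Z$ in an arbitrary way. We use two facts.

- Two paths (walks without repeated vertices) with the same ends coincide if their lengths sum to less than the girth.
- The first $n$ states of the random walk have distinct inputs with probability at least $1-n^2/D$. This holds because at step $i$, at most $2i$ neighbours carry an input already seen.

## B Proof of the lower bound for expander walks

We prove Theorem 1. In Lemma 6 take an even $j\ge n$, and take $p$ so large that $2/\sqrt p\le\eta/n$ and $n^2/D\le\eta$. Let $S$ be the stationary simple random walk. This chain does not depend on $q$ or $\epsilon$.

**Part (i).** Write the transition operator on $L^2(P_1)$ as $W=(1-\lambda)W_0+\lambda W_1$, where $W_0$ is averaging and $\|W_1\|\le1$. For sets $A,A'$ of measure $1/2$,

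$$\|\mathbf 1_AW\mathbf 1_{A'}\|\le\frac{1-\lambda}2+\lambda=\frac{1+\lambda}2 .$$

Both level sets of $\ell(h,\cdot)$ have measure $1/2$. Hence each loss pattern has probability at most $2^{-n}(1+\lambda)^{n-1}\le2^{-n}e^\eta$.

**A binomial identity.** Let $\mathsf B_q$ be the law of $m$ independent Bernoulli($q$) bits. At a pattern with $a$ ones,

$$\frac{d\mathsf B_{1/2}}{d\mathsf B_q}=e^{-m\kappa+\theta(a-qm)}.\tag{7}$$

**The score.** A *track* is a walk $(x_i)_{i\in I}$ in the graph, with distinct inputs, indexed by an interval $I\subseteq\{1,\dots,n\}$. Say that $h$ *fits* the track if

$$\sum_{i\in J}\ell(h,x_i)\le q|J|+2\sqrt n\quad\text{for every interval }J\subseteq I .$$

If $h$ fits a track, then it fits every restriction of that track to a subinterval. By (7), a track with $m$ vertices is fitted with $\mu$-probability at most $e^{-m\kappa+2\theta\sqrt n}$.

For an arbitrary sample $s\in\mathcal Z^n$, define

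$$\sigma(h,s)=\max\big\{\#\{i\in I:x_i=z_i\}\ :\ h\text{ fits the track }(x_i)_{i\in I}\big\},$$

where the empty track is allowed. As a maximum of 1-Lipschitz functions, $\sigma(h,\cdot)$ is 1-Lipschitz.

Suppose $\sigma(h,s)\ge1$. Restrict a maximizing track to the interval $[a,b]$ between its first and last agreement with $s$. Then $\sigma(h,s)\le b-a+1$. By the girth bound, the restricted track is the only track on $[a,b]$ from $z_a$ to $z_b$. Summing over $a\le b$, we obtain for **every** $s$

$$\mu[e^{\epsilon\sigma(\cdot,s)}]\le1+\sum_{a\le b}e^{(b-a+1)(\epsilon-\kappa)+2\theta\sqrt n}\le\Lambda,\qquad \Lambda:=2n^2e^{n(\epsilon-\kappa)_++2\theta\sqrt n}.$$

**The prior.** Normalizing $e^{\epsilon\sigma}$ would double the stability parameter, so we fill the missing mass with $\mu$ instead. Put $m_s=\mu[e^{\epsilon\sigma(\cdot,s)}]/\Lambda\in(0,1]$ and

$$\frac{dQ^0_s}{d\mu}(h)=\frac{e^{\epsilon\sigma(h,s)}}{2\Lambda}+\Big(1-\frac{m_s}2\Big).$$

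This is a probability density. Let $d(s,s')=1$. The first term changes by a factor of at most $e^\epsilon$. For the second term, $m_s\ge e^{-\epsilon}m_{s'}$ gives

$$\frac{2-m_s}{2-m_{s'}}\le1+\frac{(1-e^{-\epsilon})m_{s'}}{2-m_{s'}}\le2-e^{-\epsilon}\le e^\epsilon .$$

Thus $Q^0$ is $\mathrm{DP}(\epsilon)$ on all of $\mathcal Z^n$.

**Part (ii).** With probability at least $1-\eta$, the sample is a track. If it is not, set $Q_S=Q^0_S$. If it is, set $Q_S=\mu(\cdot\mid E)$, where

$$E=\Big\{h:\ \Big|\sum_{i\le m}\ell(h,Z_i)-qm\Big|\le\sqrt n\ \text{ for all }m\le n\Big\}.$$

Then $|Q_S[\hat L_S]-q|\le n^{-1/2}$.

By Kolmogorov's maximal inequality, the loss patterns defining $E$ have $\mathsf B_q$-probability at least $3/4$. Identity (7) then gives $\mu(E)\ge\frac34e^{-n\kappa-\theta\sqrt n}$. Every $h\in E$ fits $S$, so $\sigma(h,S)=n$. Therefore

$$\mathrm{KL}(Q_S\|Q^0_S)\le\log\frac{2\Lambda}{e^{n\epsilon}\mu(E)}\le n(\kappa-\epsilon)_++3\theta\sqrt n+\log(6n^2).$$

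**Part (iii).** Choose $q$ so that $\kappa=\epsilon$. Since $\epsilon\le1/2<\log2$, this $q$ is bounded away from zero. Pinsker's inequality gives $1/2-q\le\sqrt{\epsilon/2}$, so $\theta\le C\sqrt\epsilon$.

By (7) and part (i), the function $f=n\epsilon-\theta n(\hat L_s-q)-\eta$ is admissible. When $S$ is a track,

$$Q_S[f_S]-2\,\mathrm{KL}(Q_S\|Q^0_S)\ge n\epsilon-7\theta\sqrt n-2\log(6n^2)-1 .$$

Otherwise, which has probability at most $1/n$, the left side is at least $n\epsilon-\theta n-1$. Taking expectations proves (iii). ∎

## C Proof of the bounds for Markov chains

### C.1 Upper bounds

We use Hoeffding's inequality for stationary Markov chains (León and Perron, 2004; Fan et al., 2021, Theorem 1). For $g$ with values in $[0,1]$ and real $t$, it states that

$$\log\mathbb E\,e^{t\sum_i(g(Z_i)-P_1[g])}\le\frac{1+\lambda}{1-\lambda}\cdot\frac{nt^2}8 .$$

Hence $x\Delta_s-\tau x^2/(4n)$ is admissible for every real $x$. Inserting this function in the definition of $\Pi$ and optimizing over $x>0$ gives

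$$\mathrm{Gap}(P,\epsilon,K)\le\sqrt{\tau\,(2K+\Pi(P,\epsilon))/n}.\tag{8}$$

The Markov property and the standard decay of the distance to stationarity give $\phi(k)\le2^{-\lfloor k/t_{\rm mix}\rfloor}$ (Levin and Peres, 2017, Section 4.5). So $1+\sum_k\phi(k)\le2T$, and $V\le64n\epsilon^2T$ in Theorem 4. Together with (3), this gives $\Pi\le n\min\{\epsilon,64\epsilon^2T\}$. With (8) and $\Delta_s\le1$, both upper bounds in Theorem 2(ii) follow.

For part (i), integrate $\mathbb Ee^{x\Delta_S(h)}\le e^{\tau x^2/(4n)}$ over a centred Gaussian $x$ of variance $n/\tau$. This shows that $n\Delta_s^2/(2\tau)-\frac12\log2$ is admissible. If $32\epsilon^2T\le\epsilon$, apply Theorem 4 to this function. Otherwise apply (1) and (3). In both cases, $Q_S[\Delta_S]^2\le Q_S[\Delta_S^2]$ finishes the proof.

### C.2 Lower bounds

**Proposition 7.** Let $r\ge1$ be an integer and let $k\ge1$ be odd. Suppose that $\epsilon rk\le1$ and $n\ge20rk$. Then there are $P\in\mathcal C(2r,4000rk)$ and a $\mathrm{DP}(\epsilon)$ kernel with

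$$\mathbb E\,Q^0_S[\Delta_S]\ge c\,\epsilon r\sqrt k .$$

*Proof.* Put $u=4rk$ and $R=80k$. Use Lemma 6 with $j=R+2$ and a large $p\ge16$. The girth exceeds $2R+2$.

**The chain.** Let $Y_0,Y_1,\dots$ be the stationary simple random walk. Independently of it, declare each time $i\ge2$ a *jump time* with probability $1/r$, independently over $i$. Let $J_i$ count the jump times up to $i$, and set $Z_i=Y_{J_i}$. This chain is reversible.

The nontrivial eigenvalues of $Y$ have modulus at most $p^{-1/4}\le1/2$, so $t_{\rm rel}\le2r$. After $l\ge6j+2$ jumps, the distance to stationarity is at most $\frac12p^{3j/2-l/4}\le1/8$. By Markov's inequality, $6j+2$ jumps occur within $8r(6j+2)$ steps with probability at least $7/8$. Hence $t_{\rm mix}\le8r(6j+2)\le4000rk$.

**Selecting $k$ vertices robustly.** Fix a linear order $\prec$ on the vertices. Divide the positions of a sequence $x\in\mathcal Z^{5u}$ into five consecutive parts of length $u$. Call the first part the *head* and the last part the *tail*. Say that $x$ is *regular* if both of the following hold.

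1. Merging consecutive repetitions in $x$ gives a path $(v_0,\dots,v_l)$ with distinct inputs and $l\le R$.
2. If $v_a$ is the $\prec$-least vertex of this path, then $a+k-1\le l$, and no vertex of $M(x):=\{v_a,\dots,v_{a+k-1}\}$ occurs in the head or the tail.

*Claim: if $x,x'$ are regular and $d(x,x')<u$, then $M(x)=M(x')$.*

The two sequences agree at some head position and at some tail position. Between these positions they follow paths of length at most $R$ with the same ends, so they follow the same path. By condition 2, this common path contains both $M(x)$ and $M(x')$. Each of the two sets therefore consists of the least vertex of the common path and its $k-1$ successors. This proves the claim.

**The kernel.** For any $x\in\mathcal Z^{5u}$, let

$$w(x)=\big(u/2-d(x,\{\text{regular sequences}\})\big)_+ .$$

If $w(x)>0$, set $M(x)=M(x')$ for any regular $x'$ with $d(x,x')<u/2$. By the claim, the choice of $x'$ does not matter. Define

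$$\sigma(h,x)=w(x)\,\operatorname{sign}\sum_{v\in M(x)}\chi(h,v),$$

with $\sigma=0$ when $w(x)=0$.

This score is 1-Lipschitz in $x$. If two neighbouring sequences both have $w>0$, their nearest regular sequences are at distance at most $u-1$, so they have the same set $M$. If one of them has $w=0$, the other has $w\le1$.

Cut a sample $s$ into $\lfloor n/5u\rfloor$ consecutive blocks $s_{(b)}$ of length $5u$, ignoring any remainder. Let

$$Q^\prec_s(dh)\propto\exp\Big(\frac\epsilon2\sum_b\sigma(h,s_{(b)})\Big)\mu(dh),$$

and let $Q^0$ be the average of $Q^\prec$ over all orders. By Appendix A, $Q^0$ is $\mathrm{DP}(\epsilon)$.

**The blocks do not interfere.** Let $G$ be the event that $Y_0,\dots,Y_{n-1}$ have distinct inputs, and that any two of them more than $R$ steps apart are at graph distance greater than $R$. We have $\mathbb P(G^c)\le2n^2/D$.

To see this, fix $a<a'-R$ and condition on the walk up to time $a'-R-1$. The non-backtracking continuations of length $R+1$ have distinct endpoints, and each has probability $D^{-R-1}$. The ball of radius $R$ around $Y_a$ has at most $2D^R$ vertices. So the probability of a non-backtracking continuation ending in that ball is at most $2/D$. A union bound over pairs, together with the bound on repeated inputs in Appendix A, gives the estimate.

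Suppose that $G$ holds and $w(S_{(b)})>0$. A regular sequence within distance $u/2$ of $S_{(b)}$ agrees with it at a head time $i$ and at a tail time $i'$. So $Z_i$ and $Z_{i'}$ are at graph distance at most $R$, and $G$ forces $J_{i'}-J_i\le R$. By the girth bound, the two sequences follow the same path between these times. Hence $M(S_{(b)})$ consists of vertices that $S$ visits, and it visits them only at times strictly between $i$ and $i'$.

On $G$, the sets $M(S_{(b)})$ therefore involve disjoint inputs, and $Q^\prec_S$ factorizes over them. The density of factor $b$ with respect to $\mu$ is

$$1+\tanh\big(\epsilon w(S_{(b)})/2\big)\operatorname{sign}\sum_{v\in M(S_{(b)})}\chi(h,v).$$

Let $a_k=k^{-1}\mathbb E|\chi_1+\dots+\chi_k|$ for independent fair signs. Comparing second and fourth moments gives $a_k\ge1/\sqrt{3k}$. Under $Q^\prec_S$, the mean of $\chi(\cdot,v)$ is $a_k\tanh(\epsilon w(S_{(b)})/2)\ge0$ for $v\in M(S_{(b)})$. It is zero at every other visited vertex. Regular blocks have $w=2rk$, so on $G$,

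$$Q^\prec_S[\Delta_S]\ge\frac{a_k\tanh(\epsilon rk)}{2n}\sum_{b:\ S_{(b)}\text{ regular}}\#\{i\text{ in block }b:Z_i\in M(S_{(b)})\}.\tag{9}$$

**Many times are selected.** Let $E_b$ be the event that block $b$ has at most $R$ jump times, with at least $k$ in its second part and at least $k$ in its fourth part.

The first requirement fails with probability at most $1/4$, by Markov's inequality. Each of the other two fails with probability at most $4k/(3k+1)^2\le1/4$, by Chebyshev's inequality. Thus $\mathbb P(E_b)\ge1/4$. The event $E_b$ is independent of $G$.

On $G\cap E_b$, the block follows a path $(v_0,\dots,v_l)$ with $l\le R$. Fix a time $i$ in its third part, and write $Z_i=v_t$. Head vertices have index at most $t-k$, and tail vertices have index at least $t+k$. If the $\prec$-least vertex is one of $v_{t-k+1},\dots,v_t$, then the block is regular and $Z_i\in M(S_{(b)})$. Under a uniform order, this has probability $k/(l+1)\ge1/81$.

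Now average (9) over the order and the sample. There are at least $n/(10u)$ blocks, each with $u$ times in its third part. Therefore

$$\mathbb E\,Q^0_S[\Delta_S]\ge\mathbb P(G)\,\frac{\tanh(\epsilon rk)}{6480\sqrt{3k}}-\mathbb P(G^c).$$

Since $\tanh x\ge3x/4$ on $[0,1]$, taking $D\ge Cn^2/\epsilon$ completes the proof. ∎

*Proof of the lower bounds in Theorem 2(ii).* Put $r=\lfloor\min\{\tau/2,1/\epsilon\}\rfloor$. Let $k$ be the largest odd integer not exceeding $\min\{T/(4000r),1/(\epsilon r)\}$. This minimum is at least 1, and $k$ is at least a third of it. Proposition 7 applies, and its chain lies in $\mathcal C(\tau,T)$.

If $\tau/2\le1/\epsilon$, then $r\ge\tau/4$, and so $(\epsilon r)^2k\ge c\,\tau\min\{\epsilon,\epsilon^2T\}$. Otherwise $\epsilon r\ge1/2$. In both cases,

$$\sup_{P\in\mathcal C(\tau,T)}\mathrm{Gap}(P,\epsilon,0)\ge c\min\Big\{1,\sqrt{\tau\min\{\epsilon,\epsilon^2T\}}\Big\}.\tag{10}$$

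For the term involving $K$, use the data-free prior $\mu$ with $N\ge2n^2$. Take the chain that redraws its state uniformly with probability $1/\tau$ and otherwise stays put. It has $t_{\rm rel}=\tau$ and $t_{\rm mix}\le\lceil\tau\log4\rceil\le T$.

With probability at least $1/4$, the chain makes at most $4n/\tau$ draws and their inputs are distinct. On samples with at most $4n/\tau$ distinct examples, all with different inputs, let the posterior give $\chi$ mean $a=\min\{1,\sqrt{\tau K/(4n)}\}$ independently at each observed example. On all other samples use $\mu$. Each biased sign costs at most $a^2$ in KL divergence, so the budget $K$ is respected. The expected gap is at least $a/8$.

The larger of this bound and (10) gives the claimed order of $\mathrm{Gap}$. Finally, apply (8) and (10) to the subclass $\mathcal C(2,T)$ with $K=0$. This gives $\sup\Pi\ge cn\min\{\epsilon,\epsilon^2T\}$. ∎

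### C.3 The comparison with Gibbs priors

Let $Q^0_s\propto e^{-\gamma\hat L_s}\mu$ for any base probability measure $\mu$, and let $\pi\propto e^{-\gamma L}\mu$. Jensen's inequality gives

$$\log\frac{dQ^0_S}{d\pi}\le\gamma\Delta_S-\gamma\,\pi[\Delta_S].$$

Write $x=\mathbb E\,Q_S[\Delta_S]$ for a posterior with KL budget $K$, and suppose $x>0$. Since $\mathbb E\,\pi[\Delta_S]=0$, we get $\mathbb E\,\mathrm{KL}(Q_S\|\pi)\le K+\gamma x$. The prior $\pi$ is data-free, so (2) and the Hoeffding bound of Appendix C.1 give $x^2\le\tau(K+\gamma x)/n$. Solving for $x$ yields (4).

## D Proof of the bounds for $\beta$-mixing data

We prove Theorem 3.

**Upper bounds.** Theorem 4 gives $\Pi\le\mathbb EV\le32n\epsilon^2B$.

For each $h$, the function $s\mapsto n\Delta_s(h)$ is 1-Lipschitz and has mean zero under $\tilde P$. By Lemma 5, $2\epsilon n\Delta_s-V(s)$ is admissible. Hence $2\epsilon n\,\mathbb E\,Q^0_S[\Delta_S]\le\mathbb EV+\Pi$, and so $\mathrm{Gap}(P,\epsilon,0)\le32\epsilon B$.

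**The process.** Let $m=\lfloor1/\epsilon\rfloor$. We may set $b(k)=0$ for $k>m$, since this shrinks the class and leaves $B$ unchanged. Use the random-label problem with $N\ge n^2$.

For each $u\in\mathbb Z$, independently draw a uniform example $Y_u$ and a length $X_u\in\{0,\dots,m\}$ with

$$\mathbb P(X_u=j)=p_j:=\frac{b(j)-b(j+1)}{8j}\qquad(1\le j\le m).$$

The remaining mass is placed at zero. Let $I_u=\{u,\dots,u+X_u\}$. The *owner* of time $i$ is the index of the longest interval containing $i$, with ties going to the smallest index. Set $Z_i=Y_u$, where $u$ is the owner of $i$. This process is stationary with uniform marginal.

**Its mixing rate.** Fix $i$. Build a process $Z'$ at times after $i$ by the same rule, using only indices $u>i$. Then $Z'$ is independent of $\mathcal F_i$.

The processes $Z$ and $Z'$ agree from time $i+k$ onwards unless some $I_u$ with $u\le i$ reaches $i+k$. That event has probability at most

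$$\sum_{j\ge k}(j-k+1)p_j\le b(k)/8 .$$

The triangle inequality for total variation gives $\beta(k)\le b(k)/4$.

**Repetitions.** Let $C_u$ be the number of times in $\{1,\dots,n\}$ owned by $u$. Then $\sum_uC_u=n$ and $C_u\le m+1$.

Suppose that $1\le u\le n-m$ and $X_u=j\ge1$. The expected number of other intervals that meet $I_u$ and are at least as long is

$$\sum_{j'\ge j}(j+j')p_{j'}\le\frac14 .$$

So $C_u=j+1$ with conditional probability at least $3/4$. Since $n-m\ge n/2$,

$$\mathbb E\sum_uC_u^2\ge n+\frac{3n}8\sum_{j=1}^mj(j+1)p_j\ge n+\frac{3n}{64}\sum_{k=1}^mb(k)\ge\frac{3nB}{64}.\tag{11}$$

**The prior.** Take $Q=Q^0$ to be the Gibbs kernel with $\gamma=n\epsilon/2$ and base measure $\mu$. It is $\mathrm{DP}(\epsilon)$, and it is a product over inputs. If the labels observed at an input sum to $a$, that input contributes $a\tanh(\epsilon a/4)/(2n)\ge0$ to $Q^0_S[\Delta_S]$.

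Given the intervals, different owners have different inputs with probability at least $1/2$. On that event, $\chi(\cdot,Y_u)$ has mean $\tanh(\epsilon C_u/4)\ge\epsilon C_u/5$ for every owner $u$, because $\epsilon C_u\le3/2$. Using Pinsker's inequality for the second estimate, we get

$$Q^0_S[\Delta_S]\ge\frac\epsilon{10n}\sum_uC_u^2,\qquad \mathrm{KL}(Q^0_S\|\mu)\ge\frac{\epsilon^2}{50}\sum_uC_u^2 .$$

Both left sides are always nonnegative. By (11), their expectations are at least $c\,\epsilon B$ and $c\,n\epsilon^2B$, respectively. The first is the required bound on $\mathrm{Gap}$.

For the price, take $f(s,h)=\log\frac{dQ^0_s}{d\mu}(h)$. Flipping the labels at any fixed set of inputs preserves $P$. Hence $\mathbb Ee^{f(S,h)}$ does not depend on $h$, and averaging over $\mu$ shows that it equals 1. So $f$ is admissible, and

$$\Pi(P,\epsilon)\ge\mathbb E\,Q^0_S[f_S]=\mathbb E\,\mathrm{KL}(Q^0_S\|\mu)\ge c\,n\epsilon^2B .\qquad∎$$
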